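# Scan or Hash: The Exponent of Noisy Recall in Shallow Bounded-Precision Hybrids of State-Space Models and Sparse Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrids of state-space models (SSMs) and context-dependent sparse attention recall a value cheaply when the query repeats its key exactly. We study what they can do when the query is only correlated with one of $n$ keys. Our hybrids have $L$ layers and $w$-bit activations. Their attention and gated recurrences output bounded averages with Gaussian noise of size $\sigma$, where $(w/\sigma)^L=n^{o(1)}$. An arbitrary exact SSM with an $r$-bit state may sit below these layers, and an arbitrary adaptive decoder reads $k$ cached tokens.

For every key–query distribution we prove a dichotomy. Either $kr\ge n^{1-o(1)}$, or the model converts into a single hashing layer that treats each key in isolation and costs $n^{o(1)}$ times as much. For memoryless noise and a near-linear cache, the optimal $k$ is therefore $\min\{n/r,\,n^{1-\eta}\}\cdot n^{\pm o(1)}$, where $\eta$ is the strong data processing constant of the noise. If, in addition, the state size and the number of buckets visited are $n^{o(1)}$, any constant rate of bit flips forces $k\ge n^{1-o(1)}$. One full attention head solves these tasks under the same kind of output noise.

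The bounds use no complexity conjecture. They do not cover exact arithmetic in the middle layers, which includes exact cutoffs of long attention windows.

## 1 Introduction

An efficient long-context model has to find the relevant part of its context without reading the rest. SSMs [2] keep a small recurrent state, and therefore fail at copying and recall [3]. A natural repair is to keep a cache as well and attend to a small part of it.

Zhan, Zhao, Zhu and Tang [1] analyzed this repair through *joint recall*. They showed that an SSM followed by locality-sensitive hashing (LSH) attention [4] solves the task in near-linear time, while a two-layer hybrid with a fixed attention pattern needs quadratic time. This led them to HAX, which combines LSH attention, learned key selection and Mamba.

Their construction uses hashing only to test equality. Full attention also retrieves a key that merely resembles the query. Can a deep hybrid do this cheaply? Lower bounds for LSH do not answer the question. A deep model can compute each address from the whole context, mix many keys into one cached vector, and let each read guide the next.

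We show that, for shallow models of bounded precision, none of these abilities improves the exponent of recall. Unless the decoder reads enough recurrent states to cover almost the whole context, the model contains an ordinary hash function that works about as well. We extract that function, and lower bounds for one hashing layer then apply to the entire model.

Our contributions, all for the model class of Sec. 2.3, are the following.

1. **A collapse theorem.** For every key–query distribution, a hybrid that does not scan its context converts into one non-adaptive hashing layer (Theorem 1). The context may be encoded with full attention, and the decoder may use chain of thought.
2. **The exact exponent.** For memoryless noise, a near-linear cache and $(w/\sigma)^L=n^{o(1)}$, the optimal number of reads is $\min\{n/r,n^{1-\eta}\}$ up to $n^{o(1)}$ factors (Theorem 3). The exponent does not decay with depth.
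3. **A limit of LSH attention.** In that regime, with a small state and $n^{o(1)}$ buckets per query, flipping 1% of the query bits raises the cost from $n^{o(1)}$ to $n^{1-o(1)}$ (Corollary 4).

## 2 Preliminaries

We describe sparse attention in Sec. 2.1, hashing in Sec. 2.2 and our model class in Sec. 2.3. Sec. 2.4 collects known inequalities. Logarithms are to base 2.

### 2.1 Sparse Attention

We describe a sparse pattern by the index that produces it. Each cached token owns $H$ *entries*, and each entry has an *address* and a *priority*. Entries with a common address form a *bucket*, ordered by priority with a fixed rule for ties. A *lookup* of depth $b\ge1$ returns the first $b$ entries of a named bucket, or all of them if there are fewer.

| Pattern | Address | Priority |
|---|---|---|
| Sliding window | constant | recency |
| Dilated attention | position modulo the stride | recency |
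| LSH attention | hash bin | recency |
| Key selection [1] | constant | learned score |

Block-sparse attention looks up block summaries and then the blocks it selects. Routing is charged: an indexer that scores every cached key has read all of them.

### 2.2 One Layer of Hashing

Let $\mu$ be a finitely supported distribution of a key $X$ and a query $Q$, with key marginal $\mu_X$. A *hashing scheme* gives each query $q$ a set $A(q)$ of addresses and each key $x$ a random set $D(x)$ of addresses. The query attends to the keys with $D(x)\cap A(q)\neq\emptyset$. Neither set depends on the rest of the context.

The *load* of address $a$ is $\lambda_a=\Pr_{X\sim\mu_X}[a\in D(X)]$. For $n$ keys, a *$(P,k,H)$-scheme* satisfies, for all $q$,

$$|A(q)|\le P,\qquad n\sum_{a\in A(q)}\lambda_a\le k,\qquad \sum_a\lambda_a\le H.$$

Thus a query visits at most $P$ buckets. In expectation it meets at most $k$ unrelated keys, and a key is stored at most $H$ times. The *hit rate* is $\Pr_\mu[D(X)\cap A(Q)\ne\emptyset]$.

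### 2.3 Bounded-Precision Hybrids

A *hybrid* on $N\ge2$ tokens has depth $L\ge1$, width $w\ge L+\log(NH)$, noise level $\sigma\in(0,1]$, and positive integer parameters $r,r',H$ and $P\le k$. Every function below is arbitrary and may depend on positions, layer numbers and a shared random seed.

**Bottom SSM.** A generalized SSM in the sense of [1, 3] computes a state $U_t\in\{0,1\}^r$ from $U_{t-1}$ and token $t$. It emits $h_t^0\in\{0,1\}^w$, a function of $U_t$ and the token. This stage is exact.

**Indexes.** Each level $\ell=0,\dots,L$ has its own index. An entry $e$ of position $j$ has a $w$-bit address, a priority and a *mark* bit, all functions of $(e,h_j^\ell)$. Let $\operatorname{rank}_t(e)$ count the marked entries at positions at most $t$ that are ahead of $e$ in its bucket, capped at $w$.

**Layers.** Layer $\ell+1$ has $w$ scalar channels, each of one of two types:

$$c_t=g_tc_{t-1}+(1-g_t)u_t\qquad\text{or}\qquad c_t=\frac{\sum_e p_eu_e}{\sum_e p_e}.$$

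- In a *recurrent* channel, $c_0=0$, and $g_t\in[0,1]$ and $u_t\in[-1,1]$ are functions of $h^\ell_t$.
- In an *attention* channel, $e$ ranges over the entries of positions $j\le t$. The weight $p_e\ge0$ and value $u_e\in[-1,1]$ are functions of $(e,h_t^\ell,h_j^\ell,\operatorname{rank}_t(e))$. We set $0/0=0$.

The activation $h_t^{\ell+1}\in\{0,1\}^w$ is a function of $h_t^\ell$ and the $w$ values $c_t$, each read with independent $\mathcal N(0,\sigma^2)$ noise.

**Summary.** An arbitrary $r'$-bit function of all tokens and activations is kept. It can hold the final recurrent states, or the state of a further exact SSM on top.

**Decoder.** An arbitrary algorithm receives the query, $U_N$ and the summary. On every run it makes at most $P$ adaptive lookups, of total depth at most $k$. For each returned entry, at level $\ell$ and position $j$, it sees $h_j^\ell$ and the whole state $U_j$. Its own computation and memory are free.

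The recurrent channels are diagonal gated recurrences like those of Mamba, rescaled to $[-1,1]$. The attention channels include full softmax attention at any temperature, untruncated buckets, and exact windows of up to $w$ entries per bucket. A longer window can be measured approximately: mark entries with probability $w/k$ and keep those of rank below $w$. The window then has mean length $k$ and relative standard deviation at most $w^{-1/2}$.

### 2.4 Hypercontractivity

For $s>0$ and $\gamma\in(0,1]$, call $\mu$ *$(s,\gamma)$-expanding* if all $[0,1]$-valued $f,g$ satisfy

$$\mathbb E[f(Q)g(X)]\le(\mathbb Ef)^{1/(1+s)}\,(\mathbb Eg)^{(s+\gamma)/(1+s)}.\tag{1}$$

**Bit flips.** Under $\mu_\alpha$, the key is uniform on $\{\pm1\}^d$, and each query coordinate independently agrees with it with probability $(1+\alpha)/2$, where $0<\alpha<1$. Two-function hypercontractivity [7] gives $\mathbb E[f(Q)g(X)]\le\|f\|_{1+s}\|g\|_{1+\alpha^2/s}$. Hence (1) holds for every $s>0$ with

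$$\gamma=\frac{s(1-\alpha^2)}{s+\alpha^2}.\tag{2}$$

**Memoryless noise.** The *strong data processing constant* of a finite distribution $\mu_0$ is

$$\eta=\sup\frac{I(G;Q)}{I(G;X)},$$

over finite-valued $G$ such that $G-X-Q$ is a Markov chain and $I(G;X)>0$. It equals $\alpha^2$ for bit flips, and the survival probability for erasures.

For every $\theta\in(\eta,1)$ and all large $p$, the inequality $\mathbb E[f(Q)g(X)]\le\|f\|_{\theta p}\|g\|_{p/(p-1)}$ holds for $\mu_0^{\otimes d}$, for every $d$ ([5]; see [6, Theorems 1, 3 and 4]). Hence $\mu_0^{\otimes d}$ is $(\theta p-1,\,1-\theta)$-expanding.

## 3 Noisy Recall

### 3.1 Motivation

A document says "the bridge opened in 1932", and a reader asks when the crossing was inaugurated. The representations of the question and the passage are correlated, but there is no reason for them to coincide. An exact-match task cannot measure what this difference costs.

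### 3.2 Formulation

A context has $N$ positions. Of these, $n$ fixed positions hold independent pairs $Z_j=(X_j,V_j)$ with law $\zeta=\mu_X\times\mathrm{Unif}\{\pm1\}$. The others hold arbitrary fixed tokens, such as the context markers of joint recall.

A target $J$ is uniform in $[n]$, and the query is drawn from $\mu(\cdot\mid X_J)$. The model outputs $o\in\{\pm1\}$. Its *advantage* is $\beta=\mathbb E[V_J\,o]$, so its accuracy is $(1+\beta)/2$. With $Q=X$, this is one context block of joint recall.

A family of hybrids is *light* if $(w/\sigma)^L$, $r'$ and $N/n$ are all $n^{o(1)}$. For example, $w$ and $1/\sigma$ may be polylogarithmic and $L=o(\log n/\log\log n)$.

### 3.3 Theoretical Analysis

#### 3.3.1 Collapse to one layer

**Theorem 1 (Scan or hash).** *There is an absolute constant $C$ with the following property. Let $\mu$ be any finitely supported key–query distribution, let $\varepsilon\in(0,1]$, and let a hybrid have advantage $\beta$ on noisy recall. Put $\kappa=(w/\sigma)^{CL}\varepsilon^{-6}$. Then at least one of the following holds:*

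1. $k\,r\,r'>n/\kappa$;
2. *there is a $(P,\ \kappa k,\ \kappa HN/n)$-scheme with hit rate at least $\beta-\varepsilon$.*

*Remark 3.1.* The cost of the scheme does not involve $r$ or $r'$. Below the scanning threshold, even a polynomially large exact state is of no help. The number $P$ of buckets is preserved exactly.

#### 3.3.2 The exact exponent

The next bound is the usual hypercontractive argument for hashing [8, 9], with the number of buckets tracked separately.

**Proposition 2 (Limits of one layer).** *If $\mu$ is $(s,\gamma)$-expanding, every $(P,k,H)$-scheme with hit rate $\beta$ satisfies $P^{1-\gamma}(k/n)^\gamma H^s\ge\beta^{1+s}$.*

With Theorem 1, this shows that a hybrid with advantage $\beta>\varepsilon$ has either $krr'>n/\kappa$ or

$$P^{1-\gamma}\,k^{\gamma}\,(HN/n)^s\ \ge\ (\beta-\varepsilon)^{1+s}\,n^\gamma/\kappa^{\gamma+s}.\tag{3}$$

**Theorem 3 (Cost of noisy recall).** *Fix a finite $\mu_0$ under which key and query are dependent, with strong data processing constant $\eta$. Let $\mu=\mu_0^{\otimes d}$ with $\omega(\log n)\le d\le n^{o(1)}$. Let $N=n^{1+o(1)}$ and $1\le r\le n$, and put $k^*=\min\{n/r,\ n^{1-\eta}\}$.*

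1. *Every light hybrid with state size $r$, $H=n^{o(1)}$ and advantage $\Omega(1)$ has $k\ge k^*n^{-o(1)}$.*
2. *Some light hybrid with state size $r$ and $H=1$ has advantage $1-o(1)$ and $k\le k^*n^{o(1)}$.*
3. *One full softmax head of dimension $O(d)$ has advantage $1-o(1)$, even with output noise $\sigma=o(1)$.*

*Remark 3.2.* Suppose the keys are queried once each in random order, and earlier queries and their true answers are appended to the context. Conditioning on at most $n/2$ earlier targets, with their pairs and queries, turns them into fixed tokens. Part 1 then applies to each of the first $n/2$ queries. With $r=n^{o(1)}$ and constant advantage on each, their budgets total at least $n^{2-\eta-o(1)}$.

#### 3.3.3 Limited expressiveness of LSH attention

**Corollary 4.** *Consider light hybrids with $r=n^{o(1)}$ and advantage $\Omega(1)$ under $\mu_\alpha$.*

1. *If $\alpha<1$ is fixed and $P,H=n^{o(1)}$, then $k\ge n^{1-o(1)}$.*
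2. *If $\alpha$ is fixed and $H=n^{u+o(1)}$ with $0\le u<\alpha^{-2}-1$, then $k\ge n^{(\sqrt{1-\alpha^2}-\alpha\sqrt u)^2-o(1)}$.*
3. *If $\alpha=1/\log n$ and $H=n^{O(1)}$, then $k\ge n^{1-o(1)}$. For $d=\lceil\log^4n\rceil$, one full attention head still has advantage $1-o(1)$.*

*Remark 3.3.* A HAX head visits two buckets per token. Part 1 therefore applies to HAX with $n^{o(1)}$ generated tokens, provided that its averages are noisy and its long prefill windows are approximate as in Sec. 2.3. Exact prefill windows of length $k$ can be modeled by taking $w=kn^{o(1)}$. For constant $L$, (3) with $s=1$ then gives the weaker bound $k\ge n^{\Omega(1/L)}$.

*Remark 3.4.* The model excludes exact counting in the middle layers, and recurrences there with negative or non-diagonal transitions. Depth-independent lower bounds for exact attention over polynomially many keys run into open problems on threshold circuits [12].

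All proofs are in Appendix A.

## 4 Method

### 4.1 Extracting a Hash from a Hybrid

Draw one dummy context and keep it fixed. Hash a query to the cells that the decoder reads on this context. Hash a key to the cells that change when the key is planted in it. If the two sets are disjoint, the decoder cannot notice the planted pair. Successful recall therefore produces a collision.

It remains to bound the loads. Noisy averages can be simulated by sampling, which turns the middle layers into a shallow Boolean circuit. The switching lemma then shows that, on a typical context, all cells at once have small sensitivity.

The exact components need separate arguments, because changing one key can change the summary and every later SSM state.

- We resample a whole block of keys while preserving its boundary states.
- We show that the decoder still works with a summary chosen independently of the planted block.
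- Resampling a block changes too many cells, so we assign a key only to those cells whose change makes that key unusually likely. An event of probability $\pi$ can do this for only $O(\log(1/\pi))$ keys on average. This step removes the dependence on $r$.

### 4.2 An Optimal Multi-Probe Layer

By Corollary 4, an efficient layer with a near-linear cache must visit many buckets per query. The following random-coding construction, in the spirit of [8, 10], does so.

Fix $\delta>0$ and choose $G$ with $I(G;Q)\ge(\eta-\delta)I(G;X)$ and $I(G;X)>0$. Use only the first $m=\lfloor\log n/I(G;X)\rfloor$ coordinates, and write $p$ for the law of $m$ independent copies of $(G,X,Q)$.

**Codebook.** Draw $\lceil n^{1+2\delta}\rceil$ independent words $g_a$ from the $G$-marginal of $p$.

**Keys.** A key $x$ goes through the words in order, using its own coins. It accepts $g_a$ with probability $\min\{1,\ p(g_a\mid x)/(n^{1+\delta}p(g_a))\}$. Its address is the first accepted $a$. Keys that accept nothing, and fixed tokens, go to a spare address.

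**Queries.** A query $q$ makes a depth-one lookup at every $a$ with $p(g_a\mid q)\ge n^{\eta-2\delta}p(g_a)$, stopping after $n^{1-\eta+5\delta}$ lookups.

## 5 Related Work

### 5.1 Hybrid Architectures

Zhan et al. [1] supply the starting task and architecture. Cooper et al. [15] study expressivity–efficiency trade-offs for hybrids. Ye et al. [13] bound hybrids on function composition and single block-sparse layers on 2-Sum. Eitan et al. [14] analyze multi-hop retrieval within one hybrid block. Liu et al. [16] relate near-neighbor attention to massively parallel computation.

### 5.2 Lower Bounds for Sparse Attention

Alman and Yu [17] and Haverbeck et al. [18] give conditional hardness results that apply to general algorithms. The closest unconditional result we know is due to Ding [12], who shows that $L$-layer top-$k$ attention needs $k\ge n^{1/(L-1)-o(1)}$ for Andreev's function. His model has exact arithmetic and a free pairwise indexer, so it is incomparable with ours. His exponent decays with depth, and a generalized SSM followed by one lookup solves his task.

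### 5.3 Near Neighbor Search

Andoni et al. [8] attain the curve of Corollary 4(2) and prove it optimal for list-of-points data structures. Ahle and Knudsen [9] extend that lower-bound method to general distributions, and Dubiner [10] studies bucketing for product distributions. These lower bounds assume that the algorithm is a hashing scheme. Theorem 1 derives that structure from the network.

Panigrahy, Talwar and Wieder [11] prove a result in a similar spirit for dynamic data structures, assuming that no cell is read by too many queries. We make no assumption on contention or update cost.

### 5.4 Circuit Methods

Simulating hard attention by shallow circuits is due to Hao, Angluin and Frank [23]. Sarrof et al. [25] prove related limits for nonnegatively gated SSMs. We also use the criticality form of the switching lemma [19–21], density-restoring partitions [22] and the Poisson estimator [24].

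## 6 Conclusion

Among shallow bounded-precision hybrids, noisy recall has two optimal strategies up to $n^{o(1)}$ factors: scan the recurrent states, or hash each key on its own. This supports the use of hashing in [1]. It also shows that single-bucket LSH attention loses its efficiency under noise, and that many small lookups attain the best exponent. Whether the collapse survives exact state tracking in the middle layers remains open.

## References

[1] Z. Zhan, J. Zhao, Z. Zhu, J. Tang. Overcoming long-context limitations of state-space models via context-dependent sparse attention. NeurIPS 2025.

[2] A. Gu, T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.

[3] S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. ICML 2024.

[4] N. Kitaev, Ł. Kaiser, A. Levskaya. Reformer: The efficient Transformer. ICLR 2020.

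[5] R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. Ann. Probab., 1976.

[6] V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.

[7] R. O'Donnell. *Analysis of Boolean Functions*, Chapters 9–10. Cambridge, 2014.

[8] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time–space trade-offs for approximate near neighbors. SODA 2017.

[9] T. Ahle, J. Knudsen. Subsets and supermajorities: Optimal hashing-based set similarity search. FOCS 2020.

[10] M. Dubiner. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. IEEE Trans. Inf. Theory, 2010.

[11] R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS 2010.

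[12] Y. Ding. Average-case lower bounds for sparse-attention LLMs. arXiv:2611.39147.

[13] X. Ye, X. He, C. Liao, C. Wu, P. Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763.

[14] Y. Eitan, G. Yehudai, H. Maron. Improving the expressive power of hybrid sequence models via multi-hop retrieval. arXiv:2610.25250.

[15] J. Cooper, I. Diakonikolas, M. Ma, F. Sala. Expressivity-efficiency tradeoffs for hybrid sequence models. arXiv:2603.08859.

[16] J. Liu, H. Yu, C. Sanford, A. Andoni, D. Hsu. Fast attention mechanisms: a tale of parallelism. arXiv:2509.09001.

[17] J. Alman, H. Yu. Fundamental limitations on subquadratic alternatives to Transformers. ICLR 2025.

[18] L. Haverbeck, C. Amo Alonso, A. Posada-Moreno, S. Trimpe, M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.

[19] J. Håstad. On the correlation of parity and small-depth circuits. SIAM J. Comput., 2014.

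[20] B. Rossman. Criticality of regular formulas. CCC 2019.

[21] P. Harsha, T. Molli, A. Shankar. Criticality of AC⁰-formulae. arXiv:2212.08397.

[22] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.

[23] Y. Hao, D. Angluin, R. Frank. Formal language recognition by hard attention Transformers. TACL, 2022.

[24] A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. JRSS B, 2006.

[25] Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models: A formal language perspective. NeurIPS 2024.

## Appendix A. Theoretical Proof

### A.1 Simulating the Middle Layers

**Lemma 5.** *For every large integer $M$ there is a procedure that takes $O(M^7/\sigma^2)$ independent samples from any distribution on $[-1,1]$ with mean $c$, and returns a variable within total variation $2^{-\Omega(M)}$ of $\mathcal N(c,\sigma^2)$.*

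*Proof.* A *batch mean* averages $\lceil8M^5/\sigma^2\rceil$ samples. By Hoeffding's inequality, it is within $\sigma/(2M^2)$ of $c$ except with probability $2e^{-M}$. Take a batch mean $c_0$ and condition on such a good value. Then $\theta=(c-c_0)/\sigma$ has $|\theta|\le1/(2M^2)$.

Each further batch mean $c'$ gives an estimate $\hat\theta$, namely $(c'-c_0)/\sigma$ clipped to $[-M^{-2},M^{-2}]$. Clipping has probability at most $2e^{-M}$ and moves the estimate by at most $|c'-c|/\sigma$. By Cauchy–Schwarz, $\theta'=\mathbb E\hat\theta$ satisfies $|\theta'-\theta|\le e^{-M/2}$.

A *trial* draws $z\sim\mathcal N(0,1)$ and $K\sim\mathrm{Poisson}(1)$, and rejects if $|z|>M$ or $K>M$. Otherwise it takes $K$ fresh estimates and accepts $z$ with probability

$$e^{-1}\prod_{l=1}^K(1+z\hat\theta_l).$$

This lies in $[0,1]$ because $|z\hat\theta_l|\le1/M$. For $|z|\le M$, the overall acceptance probability is

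$$e^{-2}\sum_{K\le M}\frac{(1+z\theta')^K}{K!}=e^{z\theta'-1}-2^{-\Omega(M)}.$$

So a trial accepts with probability at least $1/4$, and an accepted $z$ is within $2^{-\Omega(M)}$ of $\mathcal N(\theta',1)$, hence of $\mathcal N(\theta,1)$. Run $M$ trials and return $c_0+\sigma z$ for the first accepted $z$, or 0 if there is none. This uses at most $M^2+1$ batches. ∎

**Lemma 6.** *At a loss of $2/n$ in advantage, the hybrid can be replaced by a deterministic model with the same parameters $r,r',H,P,k$, in which all activations are computed from $h^0$ by an AND/OR circuit of depth $O(L)$ and size $2^W$, for an integer $W=(w/\sigma)^{O(1)}$.*

*Proof.* Each channel value is the mean of a simple sample.

- For a recurrent channel, draw uniform $\xi_j\in[0,1]$ and return $u_j$ for the last $j\le t$ with $\xi_j>g_j$.
- For an attention channel, draw standard exponentials $\xi_e$ and return $u_e$ for the entry with $p_e>0$ that minimizes $\xi_e/p_e$.

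Return 0 if there is no candidate. Replace each of the $NLw\le2^{3w}$ noisy outputs using Lemma 5, with fresh randomness and error $2^{-4w}$. Each takes $R=O(w^7/\sigma^2)$ samples, and the total variation error is at most $2^{-w}\le1/n$. By averaging, fix all randomness, including the decoder's, without further loss.

Any function of $v$ bits has a depth-two circuit of size $2^{O(v)}$. Whether $e'$ is marked and ahead of $e$ in the same bucket depends on two activations. For $i\le w$, the event $\operatorname{rank}_t(e)\ge i$ is an OR over at most $(NH)^w\le2^{w^2}$ ANDs of such conditions.

Given the ranks, whether one candidate beats another in a sample depends on $O(w)$ bits. An AND identifies the winner. An OR of ANDs then extracts its identity, activation and rank, which take $O(w)$ bits. Finally, $h_t^{\ell+1}$ is a function of $h_t^\ell$ and $wR$ such descriptions. Each layer therefore has constant depth and size $2^{O(w^2R)}$. ∎

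From now on we work with this deterministic model and call its advantage $\beta_0$. We enlarge $W$ by constant factors when needed.

### A.2 Conditioning on the Bottom SSM

Let $B=\lceil(r+\log(1/\varepsilon))/\varepsilon^2\rceil$ and assume $B\le n$. Cut the positions into $m\le\min\{n,2n/B\}$ intervals, called *blocks*, with at most $B$ pairs each. Write the context as $Y=(Y_1,\dots,Y_m)$, and let $i(j)$ be the block of pair $j$. We also write $\zeta$ for its product measures.

**Lemma 7.** *There is a function $\Omega$ of $Y$ with these properties.*

1. *It determines the SSM state at the end of every block, and a division of $[n]$ into frozen and free indices.*
2. *Given $\Omega$, the blocks are independent. Their laws $\nu_i$ satisfy, for every set $T$ of free indices in block $i$ and every $z$,*
$$\nu_i(Z_T=z)\le(1+\varepsilon)^{|T|}\,\zeta(Z_T=z).\tag{4}$$
3. *The fraction $\phi$ of frozen indices has $\mathbb E\phi\le3\varepsilon$.*

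*Proof.* For each block and each incoming state, partition the possible contents by outgoing state. Refine each class as in [22]. While its remainder $S$ is nonempty, choose a maximal $T$ for which some $z$ has

$$\zeta(Z_T=z\mid S)\ge(1+\varepsilon)^{|T|}\zeta(Z_T=z)>0.$$

The empty set qualifies. Remove the part $S\cap\{Z_T=z\}$ and declare $T$ frozen on it. Maximality gives (4) on this part.

Let $\Omega$ list the incoming state and the part of each block. Each value of $\Omega$ is a product event, which proves the first two properties.

The choice of $T$ implies $(1+\varepsilon)^{|T|}\le1/\zeta(S)$. Since $\log(1+\varepsilon)\ge\varepsilon$, we have $|T|\le\varepsilon B$ whenever $\zeta(S)\ge\varepsilon2^{-r}$. Parts removed from smaller remainders have total measure at most $\varepsilon$, as there are at most $2^r$ classes. A block is independent of its incoming state, so $\mathbb E\phi\le(m\varepsilon B+\varepsilon n)/n\le3\varepsilon$. ∎

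Replacing block $i$ by any $y$ in the support of $\nu_i$ gives a context $Y^{i\leftarrow y}$ with the same $\Omega$. It also has the same $U_N$, and the same SSM states outside block $i$.

### A.3 Sensitivity of the Cache

Round every lookup depth up to a power of two, so the total depth is at most $2k$. Assume $k\le n$. A *cell* $a$ consists of a level, an address and a power of two $b_a\le2k$. Its *answer* is what the lookup returns. For the analysis, add an *auxiliary cell* for each $(\ell,t)$, with $b_a=1$ and answer $(h_t^\ell,U_t)$. There are at most $2^W$ cells in all, and $2^W\ge n$.

For a context $Y$, let $E_{a,i}$ be the set of $y$ for which $a$ has different answers on $Y$ and $Y^{i\leftarrow y}$. Define

$$\pi_{a,i}=\nu_i(E_{a,i}),\qquad s_a=\sum_i\pi_{a,i},\qquad \Delta(Y)=\max_a s_a/b_a.$$

**Lemma 8.** *We have $\mathbb E\Delta\le\bar\Delta$ for some $1\le\bar\Delta\le W^{O(L)}$. For every $Y$, the non-auxiliary cells satisfy*

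$$\sum_a s_a\le2NH(L+1)(w+2)\,\Delta(Y).\tag{5}$$

*Proof.* We use the following theorem ([19, 20]; it also follows from [21, Theorem 1.1]). Let $f$ have an AND/OR circuit of depth $D$ and size $2^W$. Leave each variable free with probability $p$ and set the others uniformly. Then the restricted function has decision-tree depth at least $t$ with probability at most $(p\Lambda)^t$, where $1\le\Lambda=O(W)^D$.

Take $p=1/(2\Lambda)$, and set the non-free variables according to a uniform input $\xi$. If $f$ has at least $2\Lambda t$ sensitive coordinates at $\xi$, the number left free is binomial with mean at least $t$. For integer $t$, it is at least $t$ with probability at least $1/2$, and then the decision-tree depth is at least $t$. Hence

$$\Pr_\xi[\operatorname{sens}(f,\xi)\ge2\Lambda t]\le2^{1-t}.\tag{6}$$

Call an answer with its SSM states deleted a *short answer*. Cell $a$ has at most $2^{b_aW}$ possible short answers. Each is recognized by a circuit of depth $O(L)$ and size $2^W$ in $h^0$, as follows. The circuit checks that the listed positions have the listed activations. It also checks that no unlisted entry is in the bucket ahead of the last listed one, or in the bucket at all if the list is not full. Each of these conditions concerns a single activation.

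Given $\Omega$, draw independent contexts $Y^0,Y^1$ and a uniform $\xi\in\{0,1\}^m$. Put $Y_i=Y_i^{\xi_i}$ and $Y_i'=Y_i^{1-\xi_i}$. Then $Y$ and $Y'$ are again independent given $\Omega$. For fixed $Y^0,Y^1$, each bit of $h^0$ is a constant or a literal of $\xi$.

Let $F_a$ count the blocks $i$ for which the short answer of $a$ differs between $Y$ and $Y^{i\leftarrow Y_i'}$. This is the sensitivity at $\xi$ of the circuit recognizing the current short answer. Apply (6) with a union bound over all cells and short answers. For every integer $z\ge0$,

$$\Pr\big[\exists a:\ F_a\ge2\Lambda b_a(2W+z)\big]\le\sum_a2^{b_aW}\,2^{1-b_a(2W+z)}\le2^{1-z}.$$

So $\mathbb E\max_aF_a/b_a\le2\Lambda(2W+4)$.

If the short answer is unchanged, the answer can change only when a listed position lies in the replaced block. That holds for at most $b_a$ blocks. Thus $s_a\le b_a+\mathbb E[F_a\mid Y]$, and $\bar\Delta=1+2\Lambda(2W+4)$ works.

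For (5), suppose a non-auxiliary cell changes. Then some auxiliary cell at its level changes, at a position that has an entry with that address before or after the replacement. Each of the $N(L+1)$ auxiliary cells accounts in this way for at most $2H$ addresses and $w+2$ depths. ∎

### A.4 Removing the Summary

Given $\Omega$, a *move* draws $J$ uniformly from $[n]$ and $y\sim\nu_{i(J)}$, and replaces block $i(J)$ by $y$. Moves form a reversible Markov chain that preserves the law of the context.

Let $M=\lceil r'/\varepsilon^2\rceil$, and assume

$$24\,kMB\bar\Delta\le\varepsilon n.\tag{7}$$

**Lemma 9.** *There is a random pair $(Y,\rho)$, with $Y$ distributed as the context and $\rho\in\{0,1\}^{r'}$, for which the following experiment has advantage at least $\beta_0-3\varepsilon$. Apply a fresh move $(J,y)$ to $Y$, take pair $J$ of the result as the target, and run the decoder on the result with $\rho$ in place of its summary.*

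*Proof.* Draw $Y$ and $M$ independent moves. Let $\rho$ be the summary of the context obtained by applying them all in order. The moves are independent given $Y$, so their conditional mutual informations with $\rho$ sum to at most $r'$. Some move $\tau$ therefore has at most $\varepsilon^2$ bits of such information. By Pinsker's inequality, using move $\tau$ instead of a fresh move changes the advantage by at most $2\varepsilon$.

Let $J$ be the index of move $\tau$, and let $Y^{(0)}$ be $Y$ after that move alone. It has the law of the context and is independent of $J$. Apply the other moves in order to get $Y^{(1)},\dots,Y^{(M-1)}$.

Except with probability $MB/n$, none of these touches block $i(J)$. In that case $Y^{(M-1)}$ has summary $\rho$ and the same pair $J$ as $Y^{(0)}$. Up to this probability, we may take the summary, target and query from $Y^{(M-1)}$, while answering lookups from $Y^{(0)}$.

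By reversibility, generate this experiment backward. First draw $Y^{(M-1)}$, $J$ and the query, and run the decoder on $Y^{(M-1)}$. This is the true task, with advantage $\beta_0$. Then apply $M-1$ independent moves.

Given the run and the current context $Y''$, the next move changes a cell read in that run with probability at most $(B/n)\cdot2k\Delta(Y'')$. Each $Y''$ has the law of the context. If no move changes such a cell, the run on $Y^{(0)}$ with the same summary is identical. The further loss in advantage is at most $2(MB/n)(1+2k\bar\Delta)$, which is at most $\varepsilon$ by (7). ∎

### A.5 Proof of Theorem 1

**Lemma 10.** *Let $E$ be an event on block $i$ with $\nu_i(E)=\pi>0$. For each free $j$ in the block, let $S_j=\{x:\nu_i(X_j=x\mid E)>6\mu_X(x)\}$. Then*

$$\sum_j\nu_i(X_j\in S_j\mid E)\le2\log(1/\pi).$$

*Proof.* Let $F$ count the free $j$ with $X_j\in S_j$, and put $f=\mathbb E[F\mid E]$. By definition, $f\ge6\sum_j\mu_X(S_j)$. Expanding $2^F=\prod_j(1+\mathbf 1[X_j\in S_j])$ and using (4) gives

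$$\mathbb E_{\nu_i}2^F\le\prod_j\big(1+2\mu_X(S_j)\big)\le e^{f/3}\le2^{f/2}.$$

Jensen's inequality gives $\mathbb E_{\nu_i}2^F\ge\pi2^f$. Comparing the two bounds proves the claim. ∎

*Proof of Theorem 1.* Assume $krr'\le n/\kappa$. We obtain hit rate $\beta-11\varepsilon$, and rescaling $\varepsilon$ changes only $C$. Since $MB\le6rr'/\varepsilon^5$, a large $C$ ensures (7). In particular $k,B\le n$ and $\beta_0\ge\beta-\varepsilon$.

**The scheme.** Fix a value of $(Y,\rho)$ from Lemma 9, and let $\beta(Y,\rho)$ be the conditional advantage of that experiment. The addresses of the scheme are the non-auxiliary cells.

Run the decoder on $(Y,\rho)$ with query $q$. Let $A(q)$ be the set of cells read and $o(q)$ the output. Then $|A(q)|\le P$ and $\sum_{a\in A(q)}b_a\le2k$.

Let $S_{a,j}$ be the set of Lemma 10 for the event $E_{a,i(j)}$, or the empty set if that event is null. To draw $D(x)$, choose $J$ uniformly and put $i=i(J)$. If $J$ is frozen, accept nothing. Otherwise *accept* each $v\in\{\pm1\}$ with probability

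$$\frac{\nu_i(Z_J=(x,v))}{(1+\varepsilon)\,\zeta(x,v)},$$

which is at most 1 by (4). For each accepted $v$, draw $y_v\sim\nu_i(\cdot\mid Z_J=(x,v))$. Set

$$D(x)=\{a:\ y_v\in E_{a,i}\text{ for some accepted }v,\text{ and }x\in S_{a,J}\}.$$

Since $\zeta(x,v)=\mu_X(x)/2$, for free $J$ we have

$$\Pr[\,y_v\in E_{a,i}\text{ for some accepted }v\mid x,J\,]\le\frac{2\,\nu_i(X_J=x,\ E_{a,i})}{\mu_X(x)}.\tag{8}$$

**Loads.** For $\pi\in[0,1]$ we have $\pi\log(1/\pi)\le W\pi+2^{-W}$. With (8) and Lemma 10, this gives

$$\lambda_a\le\frac4n\sum_i\pi_{a,i}\log\frac1{\pi_{a,i}}\le\frac{4Ws_a}{n}+4\cdot2^{-W}.$$

Summing over $A(q)$, and then over all cells using (5),

$$n\sum_{a\in A(q)}\lambda_a\le8k(W\Delta+1),\qquad \sum_a\lambda_a\le4+8W(L+1)(w+2)\,\Delta\,\frac{HN}{n}.\tag{9}$$

**Hit rate.** Draw $(X,Q)\sim\mu$, the randomness of $D(X)$, and an independent uniform sign $V$. If $v$ is accepted, let $o_v$ be the decoder's output on $(Y^{i\leftarrow y_v},\rho)$ with query $Q$. Otherwise let $o_v=o(Q)$.

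Fix a free $J$. On the event that $V$ is accepted, the measure of $(X,V,y_V)$ is exactly $1/(1+\varepsilon)$ times the law of $(Z_J,y)$ under $\nu_i$. The complementary event has probability at most $\varepsilon$. For frozen $J$, the conditional mean of $Vo_V$ is 0. Hence

$$\beta(Y,\rho)-\phi-2\varepsilon\le\mathbb E[Vo_V]=\tfrac12\mathbb E[o_{+1}-o_{-1}]\le\Pr[o_{+1}\ne o_{-1}].$$

If $o_{+1}\ne o_{-1}$, one of them differs from $o(Q)$. The decoder is deterministic, so an accepted $y_v$ changes the answer of some $a\in A(Q)$.

If $X\in S_{a,J}$, this is a hit. For given $X,Q,J,a$ with $X\notin S_{a,J}$, it has probability at most $12\pi_{a,i}$ by (8). Each block is chosen with probability at most $B/n$. Averaging over $J$ and summing over $A(Q)$ gives

$$\text{hit rate}\ \ge\ \beta(Y,\rho)-\phi-2\varepsilon-24kB\Delta(Y)/n.$$

**Choosing the dummy context.** By Lemmas 7–9 and (7), the expected hit rate over $(Y,\rho)$ is at least $\beta_0-9\varepsilon\ge\beta-10\varepsilon$. By Markov's inequality, $\Delta(Y)>\bar\Delta/\varepsilon$ has probability at most $\varepsilon$. So some $(Y,\rho)$ has $\Delta(Y)\le\bar\Delta/\varepsilon$ and hit rate at least $\beta-11\varepsilon$. For large $C$, (9) makes its scheme a $(P,\kappa k,\kappa HN/n)$-scheme. ∎

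### A.6 Proof of Proposition 2

Put $f_a(q)=\mathbf 1[a\in A(q)]$ and $g_a(x)=\Pr[a\in D(x)]$. A union bound, (1) and Hölder's inequality give

$$\beta\le\sum_a(\mathbb Ef_a)^{\frac1{1+s}}\lambda_a^{\frac{s+\gamma}{1+s}}\le\Big(\mathbb E_Q\sum_{a\in A(Q)}\lambda_a^\gamma\Big)^{\frac1{1+s}}\Big(\sum_a\lambda_a\Big)^{\frac s{1+s}}.$$

By concavity, $\sum_{a\in A(q)}\lambda_a^\gamma\le P^{1-\gamma}(k/n)^\gamma$. The last sum is at most $H$. ∎

### A.7 Proof of Theorem 3

**Part 1.** Take $\varepsilon=\beta/2$, so $\kappa=n^{o(1)}$. If $krr'>n/\kappa$ or $\eta=1$, we are done. Otherwise fix $\theta\in(\eta,1)$. By Sec. 2.4, (3) holds with $\gamma=1-\theta$ and a constant $s$. Since $P\le k$, it gives $k\ge n^{1-\theta-o(1)}$. Let $\theta$ decrease to $\eta$.

**Part 3.** Mask the fixed tokens and use the score

$$\psi(x,q)=\sum_{l=1}^d\frac{\mu_0(x_l,q_l)}{\mu_0(x_l)\,\mu_0(q_l)},$$

an inner product of $O(d)$-dimensional embeddings. Its mean is $d$ for a non-target key. For the target it is $(1+\chi)d$, where $\chi>0$ is the $\chi^2$-divergence of $\mu_0$ from the product of its marginals.

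By Hoeffding's inequality, all scores are within $\chi d/3$ of their means with probability $1-ne^{-\Omega(d)}=1-o(1)$. The target then leads by $\omega(\log n)$ and receives softmax weight $1-o(1)$. The sign of the noisy output is $V_J$ with probability $1-o(1)$.

**Part 2.** Let $h_j^0$ hold the pair $Z_j$. The decoder outputs the value of the retrieved key with the largest $\psi$, so by Part 3 it suffices to retrieve the target.

To scan, let the SSM state hold the latest $\Theta(r/d)$ pairs, and read $O(nd/r)$ states by position. If the state cannot hold one pair, read all $n=O(nd/r)$ activations.

To hash, use Sec. 4.2, and put $T=n^{1+\delta}$. By the law of large numbers, with probability $1-o(1)$ under $p$,

$$p(G\mid X)\le T\,p(G)\qquad\text{and}\qquad p(G\mid Q)\ge n^{\eta-2\delta}p(G).\tag{10}$$

For a key $x$, a single trial produces and accepts the word $g$ with probability $T^{-1}\min\{Tp(g),p(g\mid x)\}$. Write the total as $(1-\epsilon_x)/T$. By (10), $\mathbb E\epsilon_X=o(1)$. The target therefore accepts some word with probability $1-o(1)$, and that word's law is within $\epsilon_x$ of $p(\cdot\mid x)$. It is independent of $Q$ given the key, so by (10) it passes the query's test with probability $1-o(1)$.

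Given the codebook, any other key accepts a given word with probability at most $1/T$. So the target is alone in its bucket except with probability $n/T=o(1)$.

The query is independent of the codebook. By Markov's inequality, each word passes its test with probability at most $n^{2\delta-\eta}$. The expected number that pass is $O(n^{1-\eta+4\delta})$, so the lookup limit is reached with probability $o(1)$. Let $\delta\to0$ slowly, and use the cheaper of the two constructions. ∎

### A.8 Proof of Corollary 4

Take $\varepsilon=\beta/2$. The first alternative of Theorem 1 gives $k\ge n^{1-o(1)}$, which implies all three bounds. Otherwise use (3), with $\gamma$ from (2).

**Part 1.** Take $s=1$. Then $\gamma$ is a positive constant and $k^\gamma\ge n^{\gamma-o(1)}$.

**Part 2.** Since $P\le k$, we have $k\ge n^{\gamma-su-o(1)}$ for each fixed $s>0$. For $u>0$, choose $s=\alpha\sqrt{(1-\alpha^2)/u}-\alpha^2$, which is positive in the stated range. Then $\gamma-su=(\sqrt{1-\alpha^2}-\alpha\sqrt u)^2$. For $u=0$, let $s\to\infty$.

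**Part 3.** Take $s=\alpha$, so $\gamma=1-\alpha$. Both $n^\alpha$ and $H^\alpha$ are $O(1)$, and (3) gives $k\ge n^{1-o(1)}$.

For full attention, use the score $\langle x,q\rangle$. Since $\alpha^2d\ge\log^2n$, Hoeffding's inequality shows that with probability $1-o(1)$ the target scores at least $3\alpha d/4$ and every other key scores at most $\alpha d/4$. The gap is $\omega(\log n)$, so the target receives softmax weight $1-o(1)$. ∎
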